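# Posterior modes, minimaxity, and a gap theorem for inadmissible estimators of a normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive part James–Stein estimator and the minimax concave penalized estimator are posterior modes under hierarchical priors, and both are inadmissible. This paper asks how close such an estimator can come to admissibility, as measured by the largest reduction in risk that a dominating estimator achieves at some parameter value. In one or two dimensions it can come arbitrarily close. In dimension $p\ge3$ we show that no estimator can: every inadmissible estimator of a normal mean with finite risk admits a reduction of order $p$. The smallest possible value is $(1-o(1))p$, asymptotically the whole minimax risk. For minimax estimators the answer is exact in every dimension. All inadmissible minimax estimators, including the positive part estimator, admit precisely the same maximal reduction as the maximum likelihood estimator.

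**AMS subject classifications:** Primary 62C15; secondary 62C20, 62J07.

**Keywords and phrases:** Admissibility, Blyth's method, hierarchical prior, minimax concave penalty, positive part estimator, Stein effect, thresholding.

**Contents**

1. Introduction
2. Main results
3. Discussion

Appendices A–D; References

## 1. Introduction

A hierarchical prior can be used to produce either a posterior mean or a posterior mode, and the two have different virtues. Suppose that $\mathbf Z\sim N_p(\theta,I_p)$ and that an estimator $\delta$ is judged by its risk $R(\theta,\delta)=E_\theta\|\delta-\theta\|^2$. Posterior means under suitable normal scale mixtures are admissible and minimax. Maximum a posteriori (MAP) estimators, on the other hand, can set coordinates exactly to zero. Takada [22] showed that the positive part estimator
$$\delta_{JS+}(\mathbf Z)=\{1-(p-2)\|\mathbf Z\|^{-2}\}_+\mathbf Z$$
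is obtained by maximizing a posterior density jointly in $\theta$ and a hyperparameter. Strawderman, Wells and Schifano [21] showed that a closely related construction yields Zhang's minimax concave penalty (MCP) estimator [24]. They also pointed out that little is known about what the good decision-theoretic behavior of hierarchical priors implies for the penalized estimators built from them.

Admissibility itself does not carry over. By a theorem of Brown [6], admissible estimators are generalized Bayes, hence analytic, and thresholding rules are not. One may still hope that little is lost. The positive part estimator, in particular, has long been regarded as leaving little room for improvement [1, 10, 15]. The first explicit estimator dominating it, due to Shao and Strawderman [18], appeared some thirty years after it was introduced.

One way to formalize this hope is to rule out improvements that are large at *every* $\theta$. Chatterjee [8] and Chen, Guntuboyina and Zhang [9] prove that convex constrained and penalized least squares estimators cannot be uniformly improved by more than a universal factor. Yano and Komaki [23] study an additive version. These results leave open the possibility that a competitor is never worse and sometimes much better, which is the defect that Stein [20] and James and Stein [14] found in $\mathbf Z$. Write $\delta'\preceq\delta$ if $R(\theta,\delta')\le R(\theta,\delta)$ for all $\theta$. The size of that defect is the *maximal gain*
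$$\Gamma(\delta)=\sup_{\delta'\preceq\delta}\ \sup_{\theta\in\mathbb R^p}\{R(\theta,\delta)-R(\theta,\delta')\}.\tag{1.1}$$
Thus $\Gamma(\delta)=0$ exactly when $\delta$ is admissible, and the James–Stein estimator shows that $\Gamma(\mathbf Z)\ge p-2$.

Computing $\Gamma(\mathbf Z)$ is a problem of doing well at a point under a bound on the maximum risk, of the kind studied in [2, 4]. Multiple shrinkage estimators [3, 12] obtain large gains over $\mathbf Z$ at several points at once. For general $\delta$, Brown's theory [6] and its continuations [e.g., 17] concern whether $\Gamma(\delta)$ vanishes. We know of no earlier general lower bound for it when it does not.

In this article we show that, for $p\ge3$, the maximal gain is either zero or at least of order $p$. No symmetry, smoothness or bound on the risk is assumed. We then identify its smallest nonzero value as $(1-o(1))p$. To first order, therefore, $\mathbf Z$ is as close to admissibility as any inadmissible estimator. Next we prove that every improvement on $\mathbf Z$ can be reproduced, on arbitrarily large balls, as an improvement on any inadmissible minimax estimator. In particular, $\Gamma(\delta_{JS+})=\Gamma(\mathbf Z)$ for all $p\geq3$. Finally, we apply these results to the MAP estimators of [21] and to penalized regression with an arbitrary design.

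## 2. Main results

Throughout, estimators may be randomized and are assumed to have finite risk at each $\theta$. The standard normal density on $\mathbb R^p$ is $\phi$, and $B_r$ is the closed ball of radius $r$ about the origin. For a measure $\Pi$, the marginal density and posterior mean are
$$m_\Pi(z)=\int\phi(z-\theta)\,\Pi(d\theta),\qquad \delta_\Pi(z)=z+\nabla\log m_\Pi(z).$$

### 2.1. A gap between admissible and inadmissible estimators

Define
$$\Gamma_p=\inf\{\Gamma(\delta):\ \delta\text{ is an inadmissible estimator of }\theta\in\mathbb R^p\}.$$
The following is the main result of the paper; it is proved in Appendix B.

**Theorem 2.1.** *We have $\Gamma_1=\Gamma_2=0$. There are absolute constants $c,C>0$ such that, for every $p\ge3$,*
$$\max\big\{cp,\ p-C\sqrt p\,(\log p)^{3/2}\big\}\ \le\ \Gamma_p\ \le\ p.\tag{2.1}$$

The theorem has a Bayesian form. For a finite measure $\Pi$, not necessarily of total mass one, define the regret
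$$Q(\Pi,\delta)=\int\{R(\theta,\delta)-R(\theta,\delta_\Pi)\}\,\Pi(d\theta).$$
If $\Pi(\{\theta\})=1$ and $\delta'\preceq\delta$, the gain of $\delta'$ at $\theta$ is at most its $\Pi$-integrated gain, and hence at most $Q(\Pi,\delta)$. A separation argument (Lemma A.1) gives the converse, so that
$$\Gamma(\delta)=\sup_\theta\ \inf\{Q(\Pi,\delta):\ \Pi\text{ finitely supported},\ \Pi(\{\theta\})=1\}.\tag{2.2}$$
The admissibility criteria of Blyth [5] and Stein [19] require priors along which the regret tends to zero. By (2.2) and Theorem 2.1, a uniform bound on the regret is already enough.

**Corollary 2.2.** *Let $p\ge3$ and $0<\gamma<\Gamma_p$. An estimator $\delta$ is admissible if and only if, for each $\theta$, there is a finitely supported $\Pi$ with $\Pi(\{\theta\})=1$ and $Q(\Pi,\delta)\le\gamma$.*

The proof of Theorem 2.1 starts from (2.2). An inadmissible estimator is dominated, with a little room to spare, by a generalized Bayes estimator with some marginal $m$. If $\Gamma(\delta)<\gamma$, then each $\theta$ carries a prior whose marginal $M_\theta$ satisfies $M_\theta\ge\phi(\cdot-\theta)$ and has Fisher information at most $\gamma$ relative to $m$. The room to spare, however small, keeps $M_\theta/m$ bounded in mean near the origin.

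We choose $\theta$ far away, where a smoothed version of $m$ reaches a record low. The ratio $M_\theta/m$ is large there and must fall back before reaching the origin. In three or more dimensions it cannot do so cheaply. Convexity of $\log\{M_\theta/\phi(\cdot-\theta)\}$ and a second derivative test then show that the cost is nearly $p$.

The gain can be obtained by one admissible estimator, and at infinitely many locations. The proof is in Appendix C.

**Corollary 2.3.** *Let $p\ge3$. For every inadmissible $\delta$ there is an admissible $\delta'\preceq\delta$ such that*
$$\limsup_{\|\theta\|\to\infty}\{R(\theta,\delta)-R(\theta,\delta')\}\ge\Gamma_p.$$

### 2.2. Exact results for minimax estimators

More can be said about estimators that satisfy
$$\limsup_{\|\theta\|\to\infty}R(\theta,\delta)\le p.\tag{2.3}$$
This class contains all minimax estimators. It also contains every estimator for which $\delta(z)-z$ is bounded and tends to zero at infinity. The next result shows that an inadmissible member of this class is open to every improvement that $\mathbf Z$ is open to. It is proved in Appendix D.

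**Theorem 2.4.** *Let $p\ge3$, let $\delta$ be inadmissible and satisfy (2.3), and let $\delta^*$ be any minimax estimator. For every $\epsilon\in(0,1)$ and $r>0$ there are $a\in\mathbb R^p$ and $\delta'\preceq\delta$ such that*
$$R(\theta,\delta)-R(\theta,\delta')\ge(1-\epsilon)\{p-R(\theta-a,\delta^*)\}\qquad\text{whenever }\|\theta-a\|\le r.$$

**Corollary 2.5.** *Let $p\ge3$. If $\delta$ is inadmissible and satisfies (2.3), then $\Gamma(\delta)\ge\Gamma(\mathbf Z)$. If $\delta$ is inadmissible and minimax, then $\Gamma(\delta)=\Gamma(\mathbf Z)$. Moreover,*
$$p-\min\{2,\ 2ep\,(2/e)^{p/2}\}\le\Gamma(\mathbf Z)\le p.\tag{2.4}$$

*Proof.* The first claim follows from Theorem 2.4 on varying $\delta^*$, $r$ and $\epsilon$. If $\delta$ is minimax and $\delta'\preceq\delta$, then $\delta'\preceq\mathbf Z$, and so
$$R(\theta,\delta)-R(\theta,\delta')\le p-R(\theta,\delta')\le\Gamma(\mathbf Z).$$
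For (2.4), the James–Stein estimator has risk $2$ at the origin. The estimator $\{1-2(p-2)\|\mathbf Z\|^{-2}\}_+\mathbf Z$ is also minimax [15, Ch. 5], and its risk at the origin is at most
$$E\big[\chi^2_p1_{[\chi_p^2>2p-4]}\big]=p\,P(\chi^2_{p+2}>2p-4)\le p\,2^{(p+2)/2}e^{-(p-2)/2}.\qquad\square$$

On the class of minimax estimators, then, $\Gamma$ takes only the two values $0$ and $\Gamma(\mathbf Z)$. Passing from $\mathbf Z$ to the James–Stein estimator, and from there to its positive part, lowers the risk everywhere and leaves the maximal gain unchanged.

### 2.3. MAP estimation and MCP: Consequences for thresholding rules

Call $\delta$ a *thresholding rule* if, for some coordinate $i$, the probability that $\delta_i=0$ when $\theta=0$ lies strictly between zero and one. An analytic function that vanishes on a set of positive measure vanishes identically. Brown's theorem, stated in Appendix A, therefore shows that every thresholding rule is inadmissible. We obtain the following.

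**Corollary 2.6.** *If $p\ge3$, every thresholding rule satisfies $\Gamma(\delta)\ge\Gamma_p$. If it also satisfies (2.3), then $\Gamma(\delta)\ge\Gamma(\mathbf Z)\geq p-2$.*

The first assertion covers the coordinatewise MCP rule and the marginal MAP rules of [21, Sec. 2.2]. It continues to hold when the hyperparameters are chosen from the data in any way that preserves thresholding. The second assertion covers $\delta_{JS+}$. It also covers the joint MAP estimator of [21, Eq. (1.5)], which equals $\mathbf Z$ outside a ball. No choice of hierarchical prior can produce a thresholding mode with small maximal gain when $p\geq3$. For $p\le2$, in contrast, Appendix B shows that the maximal gain of the MCP rule tends to zero with its threshold.

The same conclusion holds in regression. Let $y\sim N_n(X\beta,I_n)$, where $X$ has rank $p\ge3$ and any number of columns, and take the loss to be $\|X(\hat\beta-\beta)\|^2$. Let the columns of $O$ form an orthonormal basis for the range of $X$. With $\mathbf Z=O'y$ and $\theta=O'X\beta$, this is the problem considered above, the residual vector acting as a randomization.

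Partition $\beta$ into blocks $\beta_i$, fix $w_i,\alpha,\lambda>0$, and let $\hat\beta$ come from any measurable global minimizer of
$$\tfrac12\|y-X\beta\|^2+\sum_iw_i\{\kappa_i\|\beta_i\|+\alpha(\kappa_i-\lambda)^2\},\qquad\kappa_i\ge0.$$
By [21, Cor. 2.6], this is the grouped MCP estimator. After minimization over the $\kappa_i$, the penalty is bounded, and it is at least a positive multiple of $\min(\|\beta\|,1)$. Moving from $0$ to $\beta$ lowers the first term by at most $\min(\|\mathbf Z\|^2/2,\ \|\mathbf Z\|\,\|X\beta\|)$. Hence $\hat\beta=0$ for small $\|\mathbf Z\|$, while $\|O'X\hat\beta-\mathbf Z\|$ is bounded. The estimator is thus a thresholding rule with finite risk, and its maximal gain is at least $\Gamma_p$. This holds for every design, whether or not the objective is convex.

## 3. Discussion

The Stein effect is usually presented as a property of the estimator $\mathbf Z$. The results above show that its dimension threshold and its order of magnitude belong to the estimation problem itself. From dimension three onward, any slack in a risk function can be converted into a gain comparable to the minimax risk.

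These gains may occur far from the origin. Our proofs are not constructive and do not locate them. No bound on their location in terms of $p$ alone should be expected, since Theorem 2.1 applies to arbitrarily small perturbations of an admissible estimator. There is thus no conflict with the approximate admissibility results of [1, 8, 9, 23], or with the good practical performance of $\delta_{JS+}$. What follows is that a claim that an inadmissible estimator can be improved only slightly needs a qualification, such as a restriction on the competitors or on the region of $\theta$, or an average over $\theta$.

We have not tried to optimize the constants in (2.1), and the value of $c$ given by the proof is very small. Corollary 2.5 suggests asking whether $\Gamma_p=\Gamma(\mathbf Z)$ for every $p$. We have proved this to first order as $p\to\infty$, and exactly when the infimum is restricted to the class (2.3). The general equality remains open, as does the corresponding question for unknown variance.

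## Appendix A: Preliminary lemmas

We use Brown's complete class theorem [6, Thm. 3.1.1]: *an admissible estimator agrees almost everywhere with $z+\nabla\log m(z)$, where $m=m_\Pi$ is finite everywhere for some nonzero measure $\Pi$.* Such an $m$ is positive and analytic, and $\log m(z)+\|z\|^2/2$ is convex. We denote this estimator by $\delta_m$. We also use the Gaussian Poincaré inequality and the classical Poincaré, Sobolev and Hardy inequalities.

Below, $\xi$ is a standard normal vector in $\mathbb R^p$. The letter $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$; their values may change from line to line.

Replacing a randomized estimator by its conditional mean given $\mathbf Z$ does not increase its risk. Regard nonrandomized estimators as elements of $\mathcal H=L^2(\phi;\mathbb R^p)$. Each map $R(\theta,\cdot):\mathcal H\to[0,\infty]$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. The sublevel sets of $R(0,\cdot)$ are weakly compact. In particular,
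$$\mathcal K(\delta)=\{\delta'\in\mathcal H:\delta'\preceq\delta\}$$
is nonempty, convex and weakly compact. The strictly convex function $R(0,\cdot)$ has a unique minimizer on $\mathcal K(\delta)$, and uniqueness shows that this minimizer is admissible.

For $\theta$ in a compact set, $(1+\|z\|)\phi(z-\theta)$ is bounded by a fixed finite linear combination of translates of $\phi$. Differentiation under the integral then shows that the risk functions of all $\delta'\preceq\delta$ are uniformly Lipschitz on compact sets.

The first lemma is a version of the separation argument of Stein [19] and Farrell [11].

**Lemma A.1.** *Let $G:\mathbb R^p\to[0,\infty)$. If no estimator $\delta'$ satisfies $R(\cdot,\delta')\le R(\cdot,\delta)-G$, then there is a finitely supported measure $\Pi$ with $0\le Q(\Pi,\delta)<\int G\,d\Pi$.*

*Proof.* By weak compactness, there is a finite set $F\ni0$ such that no $\delta'\in\mathcal H$ satisfies the inequality at all points of $F$. Consider the vectors in $\mathbb R^F$ that are coordinatewise at least $(R(\theta,\delta'))_{\theta\in F}$ for some $\delta'\in\mathcal H$. They form a closed convex set that is stable under increasing any coordinate. This set omits $(R(\theta,\delta)-G(\theta))_{\theta\in F}$. Strict separation gives nonnegative weights $\Pi$ on $F$ with
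$$\int\{R(\cdot,\delta)-G\}\,d\Pi<\int R(\cdot,\delta_\Pi)\,d\Pi.\qquad\square$$

**Lemma A.2.** *Let $\delta$ be inadmissible. There is an admissible $\delta_m\preceq\delta$ with the following property. For every nonzero finitely supported $\Pi$, the function $w=\log(m_\Pi/m)$ satisfies*
$$\int m_\Pi\|\nabla w\|^2=Q(\Pi,\delta_m)\le Q(\Pi,\delta),\tag{A.1}$$
$$\int_{B_r}e^{w}\le K_r\,Q(\Pi,\delta)\qquad(r>0),\tag{A.2}$$
*where $K_r<\infty$ does not depend on $\Pi$.*

*Proof.* Let $\delta_1\preceq\delta$ be nonrandomized and have smaller risk somewhere. Let $\bar\delta(z)$ and $\sigma^2(z)$ be the conditional mean and total variance of $\delta$ given $\mathbf Z=z$. Put $q=\sigma^2/2+\|\bar\delta-\delta_1\|^2/4$. Then $q$ is not almost everywhere zero, and
$$R(\theta,(\bar\delta+\delta_1)/2)\le R(\theta,\delta)-E_\theta q(\mathbf Z).$$
Choose an admissible $\delta_m\preceq(\bar\delta+\delta_1)/2$. The regret of a nonrandomized estimator is its squared $L^2(m_\Pi)$ distance from $\delta_\Pi$, and $\delta_\Pi-\delta_m=\nabla w$. This gives (A.1). With $v=e^{w/2}$, it also gives
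$$4\int m\|\nabla v\|^2+\int q\,m\,v^2\le Q(\Pi,\delta).$$
Enlarge $r$ so that $q$ is bounded away from zero on a set $A\subset B_r$ of positive measure. Since $m$ is bounded away from zero on $B_r$, (A.2) follows from the Poincaré inequality $\int_{B_r}v^2\le K(\int_{B_r}\|\nabla v\|^2+\int_Av^2)$. $\square$

## Appendix B: Proof of Theorem 2.1

Suppose first that $p\le2$. Then $\mathbf Z$ is admissible [20]. For each $\eta>0$, Lemma A.1 gives $\Pi$ with $\Pi(\{0\})=1$ and $Q(\Pi,\mathbf Z)<\eta$. The coordinatewise MCP rule $\delta_\lambda$ with threshold $\lambda$ is inadmissible and satisfies $\|\delta_\lambda(z)-z\|^2\le p\lambda^2$. Using the translates of $\Pi$ in (2.2) gives
$$\Gamma(\delta_\lambda)\le2\eta+2p\lambda^2\,\Pi(\mathbb R^p).$$
Hence $\Gamma(\delta_\lambda)\to0$ as $\lambda\to0$, and $\Gamma_p=0$.

From now on let $p\ge3$. Since $\mathbf Z$ is inadmissible, $\Gamma_p\le p$. For the lower bounds, fix an inadmissible $\delta$ and a number $\gamma$ with $\Gamma(\delta)<\gamma\le p$. It suffices to prove the lower bounds in (2.1) for $\gamma$.

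### B.1. The priors and their levels

Take $m$ from Lemma A.2. For each $\theta$, Lemma A.1 with $G=\gamma1_{\{\theta\}}$ provides a finitely supported prior with mass one at $\theta$ under which $\delta$ has regret less than $\gamma$. Let $M_\theta$ be its marginal, and put
$$w_\theta=\log(M_\theta/m),\qquad k_\theta(x)=\log\{M_\theta(\theta+x)/\phi(x)\}.$$
The function $k_\theta$ is convex, and it is nonnegative because of the unit mass at $\theta$. By (A.1),
$$E\|\nabla w_\theta(\theta+\xi)\|^2\le\int M_\theta\|\nabla w_\theta\|^2\le\gamma.\tag{B.1}$$
The Gaussian Poincaré inequality shows that $w_\theta(\theta+\xi)$ has a finite mean $n(\theta)$ and variance at most $p$. Define
$$h=\tfrac p2\log(2\pi e),\qquad V_\theta(x)=n(\theta)-w_\theta(\theta+x)-\tfrac12(\|x\|^2-p).$$
Then $EV_\theta(\xi)=0$ and $EV_\theta(\xi)^2\le E\|\nabla V_\theta(\xi)\|^2\le4p$. We also have the identity
$$\log m(\theta+x)=-h-n(\theta)+V_\theta(x)+k_\theta(x).\tag{B.2}$$

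Given $r$, choose $r'$ such that $P(\theta+\xi\notin B_{r'})\le1/4$ for all $\theta\in B_r$. Markov's inequality and (A.2) then give a number $s_r$ such that
$$P\{w_a(\theta+\xi)>s_r\}<1/2\qquad\text{for all }a\in\mathbb R^p,\ \theta\in B_r.\tag{B.3}$$
Taking $a=\theta$ and using Chebyshev's inequality yields $n\le s_r+2\sqrt p$ on $B_r$. Thus
$$N_j=\sup_{\theta\in B_j}n(\theta)<\infty,\qquad j=1,2,\dots.$$
No measurability of $n$ will be needed.

### B.2. An inequality for Gaussian medians

Identity (B.2) bounds $m$ from below only outside an exceptional set. We work with medians so that exceptional sets do not accumulate over long distances.

Let $g:\mathbb R^p\to[0,1]$ be smooth, and let $\mu(\theta)$ be the smallest median of $g(\theta+\xi)$. Fix $N\in\mathbb R$, $a\in\mathbb R^p$ and $T\ge120\sqrt p$. Let either $S=0$ or $T\le S\le p$. Put $U=\mathbb R^p$ if $S=0$, and $U=\{x:\|x-a\|^2\ge p+S\}$ otherwise. Define
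$$\rho(\theta)^2=e^{h+N+T}\,E\big[(m\|\nabla g\|^21_U)(\theta+\xi)\big].$$
Call $\theta$ *regular* if $n(\theta)\le N$ and $\|\theta-a\|^2\ge2S$.

**Lemma B.1.** *If $\theta$ is regular and $u>0$, then*
$$P\{|g(\theta+\xi)-\mu(\theta)|>u\}\le288\,p/T^2+5\rho(\theta)^2/u^2.\tag{B.4}$$
*If $\theta$ and $\theta'$ are regular and $\|\theta-\theta'\|\le1$, then*
$$|\mu(\theta)-\mu(\theta')|\le8\{\rho(\theta)+\rho(\theta')\}.\tag{B.5}$$

The proof uses the Gaussian rotation of Maurey and Pisier [16]. Inequality (B.5) is a fixed-scale form of the pointwise gradient inequality of Hajłasz [13].

*Proof.* Let $\tilde\xi$ be an independent copy of $\xi$, and put $\xi_t=\xi\cos t+\tilde\xi\sin t$ for $0\le t\le\pi/2$. For each $t$, the vectors $\xi_t$ and $\dot\xi_t$ are independent and standard normal. Let $F$ be smooth, with $E\|\nabla F(\xi)\|^2=\sigma^2$. Then
$$\sup_t|F(\xi_t)-EF(\xi)|\le|F(\xi)-EF(\xi)|+\int_0^{\pi/2}|\nabla F(\xi_t)\cdot\dot\xi_t|\,dt,$$
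and the right side has $L^2$ norm at most $(1+\pi/2)\sigma\le3\sigma$.

Apply this first to $F=V_\theta$. By (B.2), we have $m(\theta+\xi_t)\ge e^{-h-N-T}$ for all $t$, except with probability at most $36p/T^2$.

If $S>0$, apply it also to $F(x)=\|\theta-a+x\|^2$. Writing $y=\|\theta-a\|$, we have $EF=p+y^2$ and $\sigma^2=4(p+y^2)$. The path $\theta+\xi_t$ can leave $U$ only if $F$ deviates from its mean by at least $y^2/2$. This has probability at most $144(p+y^2)/y^4\le108p/T^2$.

Let $\mathcal G$ be the event that neither exception occurs. The Cauchy–Schwarz inequality along the path gives
$$E\big[\{g(\theta+\xi)-g(\theta+\tilde\xi)\}^21_{\mathcal G}\big]\le(\pi^2/4)\,\rho(\theta)^2.$$
The left side of (B.4) is at most $2P\{|g(\theta+\xi)-g(\theta+\tilde\xi)|>u\}$, so (B.4) follows.

For $u>8\rho(\theta)$, the right side of (B.4) is below $0.1$. The total variation distance between $N_p(\theta,I_p)$ and $N_p(\theta',I_p)$ is below $0.4$. Hence, for any $u>8\rho(\theta)$ and $u'>8\rho(\theta')$, some $x$ satisfies both $|g(x)-\mu(\theta)|\le u$ and $|g(x)-\mu(\theta')|\le u'$. This proves (B.5). $\square$

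Write $\langle\mu\rangle_r$ for the average of $\mu$ over $B_r$.

**Lemma B.2.** *If $1\le r\le j$ are integers and $n\le N$ on $B_j$, then*
$$|\langle\mu\rangle_j-\langle\mu\rangle_r|\le C_p\,r^{1-p/2}\Big(e^{h+N+T}\int m\|\nabla g\|^2\Big)^{1/2}.$$

*Proof.* Take $S=0$, so that the quantity in parentheses is $\int\rho^2$. Let $Y$ be uniform on $B_1$. Then $E\rho(iY)\le C_pi^{-p/2}(\int\rho^2)^{1/2}$. Apply (B.5) to the points $iY$ and $(i+1)Y$, and sum over $r\le i<j$. The series converges because $p\ge3$. $\square$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2,\infty)$ and $|\chi'|\le1$. If $w=\log(M/m)$ and $g=\chi(w-s)$, then
$$\int m\|\nabla g\|^2\le e^{-s}\int M\|\nabla w\|^2.\tag{B.6}$$

**Lemma B.3.** *$N_j\to\infty$ as $j\to\infty$.*

*Proof.* Suppose that $n\le N$ everywhere, and let $T=120\sqrt p$. Fix $s$ so small that $P\{\log(\phi/m)(\theta+\xi)\ge s+2\}>1/2$ for all $\theta\in B_1$.

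Let $\eta>0$. Since $\delta_m$ is admissible, Lemma A.1 gives a finitely supported prior whose marginal $M$ satisfies $M\ge\phi$ and $\int M\|\nabla w\|^2<\eta$, where $w=\log(M/m)$. For $g=\chi(w-s)$ we have $\mu=1$ on $B_1$.

If $\mu(\theta)>0$, then $w(\theta+\xi)>s$ with probability at least $1/2$. By (B.2), $m(\theta+\xi)\ge e^{-h-N-T}$ with probability at least $3/4$. Thus $EM(\theta+\xi)\ge e^{s-h-N-T}/4$. Since $\int EM(\theta+\xi)\,d\theta<\infty$, the set $\{\mu>0\}$ has finite Lebesgue measure, and so $\langle\mu\rangle_j\to0$.

Lemma B.2 with $r=1$ and (B.6) now give $1\le C_p(e^{h+N+T-s}\eta)^{1/2}$. This is false for small $\eta$. $\square$

### B.3. Positivity of the gap

Let $a_j\in B_j$ be any sequence, and write $a_j=\|a_j\|\nu_j$ with $\|\nu_j\|=1$. Fix $T$ and $S$ as in Section B.2, and fix $D\ge0$. Apply the definitions of that section with
$$a=a_j,\qquad N=N_j,\qquad g=g_j=\chi(w_{a_j}-N_j+D),$$
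and call the resulting functions $\mu_j$ and $\rho_j$. Let $Y$ be a standard normal vector independent of $\xi$. Put $\tau^2=8S/p$ and
$$\mathcal Y_j=\{y:\ \sqrt p/2\le\|y\|\le2\sqrt p,\ \ y\cdot\nu_j\le-1\},$$
$$\omega^2=\begin{cases}\gamma\,e^{T+D+p/2}&\text{if }S=0,\\ \gamma\,e^{T+D-S/4}&\text{if }S>0.\end{cases}$$

**Lemma B.4.** *For all $j$ and all $\lambda\ge0$,*
$$E\rho_j(a_j+\lambda Y)^2\le C\omega^2(1+\lambda^2)^{-3/2}.\tag{B.7}$$
*Moreover,*
$$\limsup_{j\to\infty}E\big[\mu_j(a_j+\tau Y)1_{[Y\in\mathcal Y_j]}\big]\le C\sqrt p\,\omega.\tag{B.8}$$

*Proof.* Let $t=1+\lambda^2$, and let $\phi_t$ be the $N_p(0,tI_p)$ density. By (B.1) and (B.6), the left side of (B.7) is at most
$$\gamma e^{T+D}\sup_{x\in U}e^h\phi_t(x-a_j).$$
If $S=0$, the supremum is $e^{p/2}t^{-p/2}$. If $S>0$, put $t_0=1+S/p\le2$ and $u=t_0/t$. The supremum is then $t_0^{-p/2}(ue^{1-u})^{p/2}$. Since $t_0^{-p/2}\le e^{-S/4}$ and $ue^{1-u}\le\min(1,2e/t)$, (B.7) follows in both cases.

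Put $\lambda_i=\tau+i/(2\sqrt p)$. For large $j$, let $I$ be the last index with $\lambda_I\le j/(2p)$. If $y\in\mathcal Y_j$ and $0\le\lambda\le j/(2p)$, then
$$\|a_j+\lambda y\|^2\le\|a_j\|^2-2\lambda\|a_j\|+4p\lambda^2\le j^2.$$
The second inequality holds because the middle expression is convex in $\|a_j\|\in[0,j]$ and is at most $j^2$ at both endpoints. Also $\lambda_i^2\|y\|^2\ge2S$. The points $a_j+\lambda_iy$, $0\le i\le I$, are therefore regular, and consecutive ones are at distance at most one. Summing (B.5) and using (B.7) gives
$$E\big[\mu_j(a_j+\tau Y)1_{[Y\in\mathcal Y_j]}\big]\le E\big[\mu_j(a_j+\lambda_IY)1_{[Y\in\mathcal Y_j]}\big]+C\omega\sum_{i\ge0}(1+\lambda_i^2)^{-3/4}.$$
The sum is at most $C\sqrt p$. For large $j$, the first term on the right is at most
$$(2\pi\lambda_I^2)^{-p/2}\int_{B_j}\mu_j\le C_p\langle\mu_j\rangle_j.$$

It remains to show that $\langle\mu_j\rangle_j\to0$. Fix an integer $r$. By Lemma B.3, $N_j-D>s_r$ for large $j$, and then (B.3) gives $\mu_j=0$ on $B_r$. By Lemma B.2,
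$$\limsup_j\,\langle\mu_j\rangle_j\le C_p\,r^{1-p/2}(\gamma e^{h+T+D})^{1/2}.$$
Letting $r\to\infty$ completes the proof. $\square$

Now choose $a_j\in B_j$ with $n(a_j)\ge N_j-1$, and take $S=0$, $T=120\sqrt p$ and $D=3+2\sqrt p$. Chebyshev's inequality gives $\mu_j(a_j)=1$. Since $\tau=0$, (B.8) reads $P(Y\in\mathcal Y_1)\le C\sqrt p\,\omega$. This bounds $\gamma$ below by a positive number depending only on $p$. Therefore
$$\Gamma_p>0\qquad\text{for every }p\ge3.\tag{B.9}$$

### B.4. The sharp constant

In the rest of the proof, $p$ exceeds a sufficiently large absolute constant. Put
$$T_0=120\sqrt{p\log p},\qquad L=p/(640\log p),$$
so that $T_0<L/2$. The next lemma says that, where $n$ is nearly maximal, the marginal $M_\theta$ is not much larger than the contribution of the atom at $\theta$.

**Lemma B.5.** *If $a_j\in B_j$ and $n(a_j)\ge N_j-T_0$ for all large $j$, then*
$$\limsup_{j\to\infty}E\min\{k_{a_j}(\xi),2L\}\le C\log p.$$

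*Proof.* We show that, for each $T\in[T_0,L]$,
$$\limsup_jP\{k_{a_j}(\xi)>H\}\le Cp/T^2,\qquad H=6500\,T^2/p.\tag{B.10}$$
Use Section B.3 with $D=2T+3$ and $S=20T$. Then $\omega^2\le pe^{3-2T}$ and $\tau^2=160T/p\le1/(4\log p)$. Put $t=1+\tau^2$ and $X=\tau Y+\xi$, so that $X$ has the law of $\sqrt t\,\xi$.

*Step 1: $w_{a_j}$ is rarely high at $a_j+\sqrt t\,\xi$.* Condition on $Y\in\mathcal Y_j$, and apply (B.4) with $u=1/3$ when $\mu_j(a_j+\tau Y)\le1/2$. This gives
$$P\{Y\in\mathcal Y_j,\ g_j(a_j+X)=1\}\le2E\big[\mu_j(a_j+\tau Y)1_{[Y\in\mathcal Y_j]}\big]+\frac{288p}{T^2}+45E\rho_j(a_j+\tau Y)^2.$$
By Lemma B.4, the upper limit of the right side is at most $Cp/T^2$.

Given $X=x$, the law of $Y$ is $N_p(\tau x/t,I_p/t)$. Suppose that $\|x\|\le2\sqrt p$ and $|\tau x\cdot\nu_j|\le1$. The conditional probability that $Y\cdot\nu_j\le-1$ is then at least $P(\xi_1\le-3)$. The conditional probability that $\|Y\|\notin[\sqrt p/2,2\sqrt p]$ tends to zero uniformly as $p\to\infty$. Hence $P(Y\in\mathcal Y_j\mid X=x)$ is bounded below by a positive absolute constant.

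The remaining values of $X$ have probability at most $C/p+2e^{-1/(4\tau^2)}\le C/p$. Since $1/p\le p/T^2$, we conclude that
$$\limsup_jP\{g_j(a_j+\sqrt t\,\xi)=1\}\le Cp/T^2.\tag{B.11}$$

*Step 2: where $k_{a_j}$ is large, $w_{a_j}$ stays high.* Write $a,k,w$ for $a_j,k_{a_j},w_{a_j}$, and let
$$A=\{x:\ k(x)>H,\ \ k(x)\ge k(-x),\ \ \|x\|^2\le p+T\}.$$
By symmetry and Chebyshev's inequality,
$$P\{k(\xi)>H\}\le2P(\xi\in A)+2p/T^2.\tag{B.12}$$
Let $x\in A$ and $1\le\sigma\le\sqrt t$. Convexity gives $k(\sigma x)\ge k(x)>H$. The inequality $\log(1+u)\ge u-u^2/2$ gives
$$\log\frac{\sigma^p\phi(\sigma x)}{\phi(x)}\ge-\frac{p\tau^4}4-\frac{\tau^2T}2=-\frac{6480\,T^2}p.$$
Restricting the integral in (B.1) to $a+\sigma A$ and changing variables therefore yields
$$E\big[1_A(\xi)\|\nabla w(a+\sigma\xi)\|^2\big]\le\gamma e^{-T^2/p}.$$
Integration over $\sigma\in[1,\sqrt t]$ now shows that
$$E\big[1_A(\xi)\{w(a+\sqrt t\,\xi)-w(a+\xi)\}^2\big]\le2p^2e^{-T^2/p}\le1/p.$$
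Also $P\{w(a+\xi)<n(a)-T\}\le p/T^2$. Outside an event of probability at most $2p/T^2$, the condition $\xi\in A$ thus implies
$$w(a+\sqrt t\,\xi)\ge n(a)-T-1\ge N_j-D+2,$$
and hence $g_j(a+\sqrt t\,\xi)=1$. Together with (B.11) and (B.12), this proves (B.10).

Finally, integrate the tail probability $P\{k_{a_j}(\xi)>x\}$ over $0\le x\le2L$, using the reverse Fatou lemma. The range $x\le6500T_0^2/p$ contributes at most $C\log p$. From there up to $6500L^2/p$, (B.10) gives the bound $C/x$, which again contributes at most $C\log p$. The rest contributes at most $2L\cdot Cp/L^2\le C\log p$. $\square$

We can now complete the proof. Let $\psi(x)=\max\{-L,\min(x,L)\}$, and define
$$f_j(\theta)=E\,\psi\{\log m(\theta+\xi)+h+N_j\}.$$
This function is smooth, and $\|\nabla f_j\|\le L$. Put $d_j(\theta)=N_j-n(\theta)$, which is nonnegative on $B_j$. By (B.2), the argument of $\psi$ equals $d_j(\theta)+V_\theta(\xi)+k_\theta(\xi)$. Since $\psi$ is nondecreasing and 1-Lipschitz, for $\theta\in B_j$ we have
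$$\min\{d_j(\theta),L\}-2\sqrt p\le f_j(\theta)\le d_j(\theta)+2\sqrt p+E\min\{k_\theta(\xi),2L\}.\tag{B.13}$$

Apply Lemma B.5 and the upper bound in (B.13) at points where $d_j\le1$. This gives $\min_{B_j}f_j\le1+2\sqrt p+C\log p$ for large $j$. From now on, let $a_j$ be a minimizer of $f_j$ over $B_j$. The lower bound in (B.13) gives $d_j(a_j)\le T_0$ for large $j$, so Lemma B.5 applies to this sequence as well.

Abbreviate $d=d_j(a_j)$, $V=V_{a_j}(\xi)$ and $k=k_{a_j}(\xi)$, and write
$$\psi(d+V+k)=d+V+\varepsilon_j.$$
Since $0\le d\le L/2$, we have $|\varepsilon_j|\le\min(k,2L)+(|V|-L/2)_+$. The last term is at most $V^2/(2L)$. For large $j$, therefore,
$$E|\varepsilon_j|\le C\log p,\qquad(E\varepsilon_j^2)^{1/2}\le2L+2\sqrt p\le p.\tag{B.14}$$

Let $\Delta^\perp$ be the Laplacian in the $p-1$ directions orthogonal to $\nu_j$. If $a_j$ is interior to $B_j$, then $\Delta^\perp f_j(a_j)\ge0$. If $\|a_j\|=j$ and $u$ is a unit vector orthogonal to $\nu_j$, then $s\mapsto f_j(a_j\cos s+ju\sin s)$ is minimized at $s=0$. This gives $j^2\,u\cdot\nabla^2f_j(a_j)u\ge a_j\cdot\nabla f_j(a_j)\ge-jL$. In either case,
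$$\Delta^\perp f_j(a_j)\ge-pL/j.\tag{B.15}$$

Let $\xi^\perp$ be the projection of $\xi$ orthogonal to $\nu_j$, and put $W=\|\xi^\perp\|^2-(p-1)$. Differentiation of the normal density gives
$$\Delta^\perp f_j(a_j)=E[W\psi(d+V+k)]=E[WV]+E[W\varepsilon_j].$$
Gaussian integration by parts and (B.1) give
$$E[WV]=-(p-1)-E[\xi^\perp\cdot\nabla w_{a_j}(a_j+\xi)]\le-(p-1)+\sqrt{(p-1)\gamma}.$$
By the chi-squared tail bound, there is an absolute $C_0$ such that $P(|W|>C_0\sqrt{p\log p})\le p^{-4}$. Also $EW^4\le Cp^2$. Hölder's inequality and (B.14) then yield
$$E|W\varepsilon_j|\le C_0\sqrt{p\log p}\;E|\varepsilon_j|+(EW^4)^{1/4}\,p^{-1}(E\varepsilon_j^2)^{1/2}\le C\sqrt p\,(\log p)^{3/2}.$$
Combining these bounds with (B.15) and letting $j\to\infty$, we obtain
$$\sqrt{(p-1)\gamma}\ge p-1-C\sqrt p\,(\log p)^{3/2}.$$

It follows that $\Gamma_p\ge p-C\sqrt p\,(\log p)^{3/2}$ for all large $p$, and hence for all $p\ge3$ after increasing $C$. In particular, $\Gamma_p\ge p/2$ for all but finitely many $p$. Together with (B.9), this gives $\Gamma_p\ge cp$ and completes the proof. $\square$

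## Appendix C: Proof of Corollary 2.3

Put $\delta_0=\delta$. Given an inadmissible $\delta_{i-1}$, choose $\delta_i^*\preceq\delta_{i-1}$ whose gain at some point $\theta_i$ is at least $(1-2^{-i})\Gamma_p$. Let $\delta_i$ be the randomized estimator that uses $\delta_i^*$ with probability $1-2^{-i}$ and $\delta_{i-1}$ otherwise. Then $\delta_i\preceq\delta_{i-1}$, and $\delta_i$ is inadmissible because $\delta_i^*$ dominates it. Moreover,
$$R(\theta_i,\delta_{i-1})-R(\theta_i,\delta_i)\ge(1-2^{-i})^2\,\Gamma_p.\tag{C.1}$$

The functions $R(\cdot,\delta_i)$ decrease and are uniformly Lipschitz on compact sets, so they converge uniformly on compact sets. Since $\Gamma_p>0$, (C.1) forces $\|\theta_i\|\to\infty$.

The nested weakly compact sets $\mathcal K(\delta_i)$ have a common element. There is therefore an admissible $\delta'$ with $\delta'\preceq\delta_i$ for every $i$. Its gain over $\delta$ at $\theta_i$ is at least the left side of (C.1). $\square$

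## Appendix D: Proof of Theorem 2.4

Take $\delta_m\preceq\delta$ from Lemma A.2. Its risk is continuous and satisfies (2.3), so it is bounded. In this appendix, $K$ denotes a constant that may depend on $p$ and $m$. Put $p^*=2p/(p-2)$.

*Step 1: points at which $m$ is both low and flat.* Let $b=\nabla\log m$. Bounded risk implies $\sup_\theta E\|b(\theta+\xi)\|^2<\infty$. Since $z+b(z)$ is the gradient of a convex function,
$$b(\theta)\cdot\xi\le\|\xi\|^2+\|\xi\|\,\|b(\theta+\xi)\|.$$
Taking expectations of positive parts shows that $b$ is bounded. Hence $f(\theta)=E\log m(\theta+\xi)$ satisfies $|f-\log m|\le K$, and
$$R(\theta,\delta_m)-p=2\Delta f(\theta)+E\|b(\theta+\xi)\|^2\ge2\Delta f(\theta)+\|\nabla f(\theta)\|^2.\tag{D.1}$$

We claim that $\inf m=0$. Since $\delta_m$ is admissible, Lemma A.1 provides integrable marginals $M\ge\phi$ for which $v=(M/m)^{1/2}$ makes $\int m\|\nabla v\|^2$ arbitrarily small. If $m$ were bounded away from zero, the Sobolev inequality would make $\|v\|_{p^*}$ arbitrarily small. This contradicts $v\ge(\phi/m)^{1/2}$. Thus $\inf f=-\infty$.

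Next, $f$ decreases more slowly than any linear function. Fix $\eta>0$, and put $F=e^{f/2}$ and $F_0=e^{-\eta\|\theta\|}$. By (D.1) and (2.3), outside a large ball we have $\Delta F\le\eta^2F/2$ and $\Delta F_0\ge\eta^2F_0/2$. Choose $c_0>0$ such that $c_0F_0\le F$ on that ball. If $c_0F_0-F$ were positive somewhere, it would attain a positive maximum outside the ball. Its Laplacian would be positive at that point, which is impossible. Hence $f(\theta)\ge2\log c_0-2\eta\|\theta\|$.

It follows that $f(\theta)+j^{-1}(1+\|\theta\|^2)^{1/2}$ attains its minimum at some point $a_j$. Since $\inf f=-\infty$, we have $m(a_j)\to0$ and $\|a_j\|\to\infty$. On the ball $\Omega_j=B_{\|a_j\|}$ we have $f\ge f(a_j)$, and so
$$m\ge m(a_j)/K\quad\text{on }\Omega_j.\tag{D.2}$$
Also $\Delta f(a_j)\ge-p/j$, so (D.1) and (2.3) give $E\|b(a_j+\xi)\|^2\to0$. The functions $\log m(a_j+\cdot)-\log m(a_j)$ are thus uniformly Lipschitz, vanish at the origin, and have gradients tending to zero in $L^2_{\rm loc}$. Therefore
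$$m(a_j+\cdot)/m(a_j)\to1\quad\text{uniformly on compact sets}.\tag{D.3}$$

*Step 2: a limiting prior.* Let $G$ be the product of $p-R(\cdot,\delta^*)$ with a continuous, compactly supported function that takes values in $[0,1]$ and equals one on $B_r$. Suppose that the conclusion of the theorem fails. Lemma A.1, applied to $(1-\epsilon)G(\cdot-a_j)$, then gives finitely supported measures $\Pi_j$ with
$$\int G(\theta-a_j)\,\Pi_j(d\theta)=1,\qquad Q(\Pi_j,\delta)<1-\epsilon.$$
Put $v_j=\{m(a_j)\,m_{\Pi_j}/m\}^{1/2}$. By (A.1),
$$4\int\frac m{m(a_j)}\,\|\nabla v_j\|^2\le1-\epsilon.\tag{D.4}$$
Since $m(a_j)\to0$, (A.2) shows that $v_j\to0$ in $L^2(B_s)$ for every $s$.

By (D.2), (D.4) and the scale-invariant Sobolev–Poincaré inequality on balls, there are constants $c_j$ with $\|v_j-c_j\|_{L^{p^*}(\Omega_j)}\le K$. Restricting to $B_s$ and using Hölder's inequality gives $\limsup_j|c_j|\le K|B_s|^{-1/p^*}$. As $s$ is arbitrary, $c_j\to0$.

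Pass to a subsequence along which $a_j/\|a_j\|\to\nu$. Every compact subset of the half-space $\{x:x\cdot\nu<0\}$ eventually lies in $\Omega_j-a_j$. By the preceding bounds and (D.3), the functions $v_j(a_j+\cdot)$ are bounded in $H^1_{\rm loc}(\mathbb R^p)$. Along a further subsequence they converge, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, to a function $u$ with
$$4\int\|\nabla u\|^2\le1-\epsilon,\qquad u\in L^{p^*}(\{x\cdot\nu<0\}).$$
A function on $\mathbb R^p$ with square integrable gradient differs from an $L^{p^*}$ function by a constant. Here that constant must be zero. Hardy's inequality then gives $\int u^2/\|x\|^2<\infty$.

Let $\tilde\Pi_j$ be the translate of $\Pi_j$ by $-a_j$. By (D.3), $m_{\tilde\Pi_j}\to u^2$ in $L^1_{\rm loc}$. In particular, $\int P(\theta+\xi\in B_s)\,\tilde\Pi_j(d\theta)$ is bounded in $j$ for each $s$. A subsequence of $\tilde\Pi_j$ therefore converges vaguely to a measure $\Pi$. For $s>\|x\|$, the ratio $\phi(x-\theta)/P(\theta+\xi\in B_s)$ tends to zero as $\|\theta\|\to\infty$, so the marginals converge pointwise as well. Thus $m_\Pi=u^2$ almost everywhere, and
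$$\int G\,d\Pi=1,\qquad\int\|\delta_\Pi(z)-z\|^2m_\Pi(z)\,dz\le1-\epsilon,\qquad\int\frac{\Pi(d\theta)}{1+\|\theta\|^2}<\infty.\tag{D.5}$$

*Step 3: truncation.* We make $\Pi$ finite by a cutoff in the manner of Brown and Hwang [7]. For $s\ge1$, put $\zeta(\theta)=e^{-\|\theta\|/s}$ and $\Pi^s=\zeta^2\Pi$. Given $z$, let $\vartheta$ and $\tilde\vartheta$ be independent draws from the posterior under $\Pi$, and write $E^z$ for the corresponding expectation. Then $m_{\Pi^s}=m_\Pi E^z\zeta(\vartheta)^2$, and
$$\delta_{\Pi^s}(z)-\delta_\Pi(z)=\frac{E^z\big[(\vartheta-\tilde\vartheta)\{\zeta(\vartheta)^2-\zeta(\tilde\vartheta)^2\}\big]}{2E^z\zeta(\vartheta)^2}.$$
Factoring the difference of squares and applying the Cauchy–Schwarz inequality gives
$$\|\delta_{\Pi^s}-\delta_\Pi\|^2\,m_{\Pi^s}\le m_\Pi\,E^z\big[\|\vartheta-\tilde\vartheta\|^2\{\zeta(\vartheta)-\zeta(\tilde\vartheta)\}^2\big].$$

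Suppose that $\vartheta$ is the farther of the two draws from $z$, at distance $y$. Then $\|\vartheta-\tilde\vartheta\|\le2y$ and $|\zeta(\vartheta)-\zeta(\tilde\vartheta)|\le(2y/s)e^{2y}\zeta(\vartheta)$. By symmetry, the right side above is at most $Cs^{-2}m_\Pi E^z[\zeta(\vartheta)^2e^{5\|\vartheta-z\|}]$. Integrating over $z$ gives
$$\int\|\delta_{\Pi^s}-\delta_\Pi\|^2m_{\Pi^s}\le C_p\,s^{-2}\int e^{-2\|\theta\|/s}\,\Pi(d\theta).$$
This tends to zero as $s\to\infty$, by dominated convergence and the last part of (D.5).

Since $m_{\Pi^s}\le m_\Pi$, the triangle inequality and (D.5) now give $\limsup_sQ(\Pi^s,\mathbf Z)\le1-\epsilon$. On the other hand,
$$Q(\Pi^s,\mathbf Z)\ge\int\{p-R(\theta,\delta^*)\}\,\Pi^s(d\theta)\ge\int G\,d\Pi^s\longrightarrow1.$$
This contradiction completes the proof. $\square$
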